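# User-Level Private Learning without Public Randomness

Claude

*Autonomous unpublished manuscript*

## Abstract

Ghazi, Kumar, and Manurangsi showed that, when each user holds enough samples, every concept class of size $N$ can be learned in the local model of differential privacy by $O(\log N/\varepsilon^2)$ users. Their users coordinate through public randomness, and they asked whether it can be dispensed with. We show that it cannot, and we determine the cost of doing without it.

With private coins, the worst-case number of users for a class of size $N$ is $N^{1/2\pm o(1)}/\varepsilon^2$. For proper learning it is $N^{1\pm o(1)}/\varepsilon^2$, which is already achievable with one sample per user. The lower bounds hold however many samples each user has. More generally, for every finite class $C$, the number of users is polynomially equivalent to the *dual VC dimension* of $C$, up to factors of $\log|C|$.

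The lower bounds have two main ingredients. A reverse hypercontractive inequality shows that the likely outputs of a private-coin protocol can be detected from a single sketch that carries little information. A fixed-point argument then produces realizable distributions that defeat these outputs.

## 1 Introduction

In the *local* model of differential privacy (DP) [DMNS06, KLN+11], each user randomizes their data and sends the result to an untrusted analyzer. When each user has one sample, this model is much weaker than the central model. For example, learning parities requires exponentially more users [KLN+11].

Ghazi, Kumar, and Manurangsi [GKM21] showed that this exponential gap disappears in the *user-level* setting, where each user holds $m$ samples and all of them are protected together. A class of probabilistic representation dimension $d=\mathrm{PRDim}(C)\le\log|C|$ can be learned in one round by $O(d/\varepsilon^2)$ users with $\mathrm{poly}(d)$ samples each. Even a trusted curator needs $\Omega(d/\varepsilon)$ users.

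Their protocol applies correlated sampling to a public random string, so that users with independent samples arrive at the same hypothesis. This property, introduced independently in [ILPS22], is now known as replicability. They asked whether the public string is needed [GKM21, Section 5]: can every class be learned in the local model with private coins, using polynomially many users and samples in $\mathrm{PRDim}(C)$?

The question concerns where the advantage of user-level data comes from. As $m$ grows, each user learns the underlying distribution to arbitrary precision. One might expect this nearly common knowledge to be enough for coordination. We show that no finite amount of it is enough, and we identify the parameter that governs the loss.

### 1.1 Our Results

As in [GKM21], local protocols are non-interactive. Formal definitions are in Section 2. The *dual VC dimension* $\mathrm{VC}^*(C)$ is the largest number of concepts in $C$ that jointly take every possible pattern of values. Our main result is a lower bound for every class. It allows improper learners, approximate DP, messages of any length, and any number of samples per user.

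**Theorem 1.** *Let $C$ be a class with $\mathrm{VC}^*(C)=N$, where $N$ exceeds an absolute constant, and let $\varepsilon\in(0,1]$. Suppose that $C$ has a private-coin $(\varepsilon,\delta)$-DP $(1/4,1/4)$-accurate local learner with $n$ users, where $\delta\le 1/(100n)$. Then, regardless of the number of samples per user,*

$$n=\Omega\left(\frac{\sqrt N}{\varepsilon^2\, e^{2\sqrt{\varepsilon\ln N}}\,\ln^4N}\right)=\frac{N^{1/2-o(1)}}{\varepsilon^2}.$$

Let $\mathrm{DICT}_N$ be the class of *dictators* $x\mapsto x_i$ on $\{\pm1\}^N$. It has $\mathrm{PRDim}\le\log N$ and $\mathrm{VC}^*=N$. Theorem 1 therefore answers the question of [GKM21] negatively, with an exponential gap. It also applies to decision stumps, sparse linear classifiers, and any other class containing the dictators.

The exponent $1/2$ is optimal, and logarithmically many samples per user suffice to attain it.

**Theorem 2.** *Let $\alpha,\beta\in(0,1/4]$ and $\varepsilon\in(0,1]$. Every class of size $N$ has a private-coin $\varepsilon$-DP $(\alpha,\beta)$-accurate local learner with $O\big(\sqrt N\log(N/(\alpha\beta))/\varepsilon^2\big)$ users, each holding $O(\log(N/\alpha)/\alpha)$ samples.*

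Up to factors of $\log|C|$, a large dual VC dimension is the only obstacle. This direction is easier, and follows by applying Newman's argument [New91] to the learner of [GKM21].

**Theorem 3.** *Let $\alpha,\beta\in(0,1/4]$, $\varepsilon\in(0,1]$, and let $b\ge0$ be an integer. Every class $C$ has an $\varepsilon$-DP $(\alpha,\beta)$-accurate local learner that uses $b$ public random bits and*

$$O_\beta\left(\frac{\log|C|}{\varepsilon^2}\left(1+\frac{\mathrm{VC}^*(C)\log^4|C|}{\alpha^2\,2^b}\right)\right)$$

*users, each holding $O_\beta(\log^3|C|/\alpha^2)$ samples.*

Theorem 1 and the case $b=0$ of Theorem 3 give a characterization.

**Corollary 4.** *Fix $\alpha,\beta\in(0,1/4]$ and $\varepsilon\in(0,1]$. Let $(C_d)_{d\ge1}$ be classes with $\log|C_d|\le\mathrm{poly}(d)$. The following are equivalent.*

1. *$C_d$ has a private-coin $\varepsilon$-DP $(\alpha,\beta)$-accurate local learner with $\mathrm{poly}(d)$ users and any finite number of samples per user.*
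2. *$C_d$ has such a learner with $\mathrm{poly}(d)$ users and $\mathrm{poly}(d)$ samples per user.*
3. *$\mathrm{VC}^*(C_d)\le\mathrm{poly}(d)$.*

These results also bound the amount of public randomness that is needed. An $\varepsilon$-DP learner with $b$ public bits and $n$ users can be simulated with private coins and $2^bn$ users: assign a group to each seed, and let the analyzer read a random group. So suppose that $\mathrm{VC}^*(C)=N$ and $\log|C|=N^{o(1)}$. To learn to constant accuracy with $N^{o(1)}/\varepsilon^2$ users, $(1/2-o(1))\log N$ public bits are necessary and $\lceil\log N\rceil$ are sufficient.

Theorems 1 and 3 have exponents $1/2$ and $1$ in the dual VC dimension. Theorem 2 shows that the first is best possible. The next theorem shows that the second is too, and it also settles proper learning.

**Theorem 5.** *The following hold for learners as in Theorem 1, with any number of samples per user.*

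*(i) For arbitrarily large $N$, there is a class with $\mathrm{VC}^*(C)=N$ and $|C|=O(N^3)$ that requires $\Omega(N/(\varepsilon^2\log^2N))$ users.*

*(ii) For large $N$, every proper learner for $\mathrm{DICT}_N$ requires $\Omega\big(N/(\varepsilon^2e^{4\sqrt{\varepsilon\ln N}}\ln^4N)\big)$ users.*

For constant accuracy, $O(N\log N/\varepsilon^2)$ users with a *single* sample each can properly learn any class of size $N$, by estimating the error of each concept separately. By part (ii), additional samples save at most a factor $N^{o(1)}$ in the worst case.

Finally, we record the answer in terms of the parameter used in [GKM21].

**Theorem 6.** *Fix $\alpha,\beta\in(0,1/4]$. For large $d$ and all $\varepsilon\in(0,1]$, the number of users needed by private-coin $\varepsilon$-DP $(\alpha,\beta)$-accurate local learners, in the worst case over classes with $\mathrm{PRDim}(C)\le d$, is $2^{\Theta(d)}/\varepsilon^2$.*

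| Class | Public coins [GKM21] | Private coins | Ref. |
|---|---|---|---|
| Worst case of size $N$ | $O(\log N)$ | $N^{1/2\pm o(1)}$ | Theorems 1, 2 |
| Worst case of size $N$, proper | $O(\log N)$ | $N^{1\pm o(1)}$ | Theorem 5 |
| Worst case with $\mathrm{PRDim}\le d$ | $O(d)$ | $2^{\Theta(d)}$ | Theorem 6 |
| Every class $C$ | $O(\mathrm{PRDim})$ | between $(\mathrm{VC}^*)^{1/2-o(1)}$ and $O(\mathrm{VC}^*\log^5\lvert C\rvert)$ | Theorems 1, 3 |

**Table 1.** Number of users in the local model, in units of $1/\varepsilon^2$, for constant $\alpha,\beta$ and unrestricted $m$.

### Related Work

To our knowledge, the lower bounds previously known to hold for all $m$ were at most logarithmic in $|C|$. This is unavoidable for any argument that also applies to public coins.

- **User-level privacy.** The general reductions of [BGH+23, GKK+23] extend [GKM21] in the central model. User-level local privacy has been studied for estimation [KBY24] and for private-coin uniformity testing [CGS26]. Ullman [Ull18] proved an $\Omega(N\log N)$ lower bound for item-level local selection.
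- **Global stability.** A second question of [GKM21] asks whether stability itself requires public randomness. Chase, Moran, and Yehudayoff [CMY23] resolved it by topological methods; see also [DPVV23]. The closest work to ours is that of Chase, Chornomaz, Moran, and Yehudayoff [CCMY24], who showed that list-replicable learners need lists of size $\Omega(\mathrm{VC}^*)$. We take from these works the idea of exploiting continuity in the data distribution, as well as the relevance of $\mathrm{VC}^*$. Their bounds do not imply ours, since a local protocol need not produce any repeated hypothesis. Indeed, dictators require lists of size $\Omega(N)$ but only $\tilde O(\sqrt N/\varepsilon^2)$ users.
- **Public and private coins.** Polynomial gaps are known for locally private testing [ACF+21]. In one-way communication, Canonne, Guruswami, Meka, and Sudan [CGMS17] proved an exponential gap between perfectly and imperfectly shared randomness for a sparse inner product promise problem. Our instances also hide a sparse set, but they must be realizable by a total concept class, and the analysis is different.
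- **Techniques.** Our sketch starts from the blanket decomposition of a randomizer [BBGN19]. Theorem 11 is modeled on reverse hypercontractivity [Bor82, MOS13] and tensorizes in the usual way. Lemma 15 adapts the deletion method for upper tails [JR04]. Theorem 2 uses a variant of the mean estimator of [DJW13].

### 1.2 Proof Overview

We describe Theorem 1 for dictators. No fixed finite family of distributions can prove it. For large $m$, every user would identify the distribution exactly, and all users could report the same concept. The hard distributions must therefore depend on the protocol.

Split the coordinates into $K\approx\sqrt N$ blocks and hide one random coordinate $s_i$ in each block $i$. This coordinate has correlation $w_i\in[0,1]$ with the label, and all other coordinates are noise. The distribution is realizable as long as some $w_i$ equals $1$.

The first step is to show that a private-coin protocol *exposes* only about $n\varepsilon^2$ blocks. That is, outside a small set of blocks, the analyzer is very unlikely to guess the hidden coordinates. This set depends on the distribution but not on the coin tosses. The statement is false with public coins, since the users can all report on one random block.

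To prove it, we build a sketch that carries little more information than one transcript. Any event that has probability $a$ under the protocol typically has mass at least $a^{1+o(1)}$ under the sketch. Many exposed blocks would thus be visible in one sketch, which would then carry too much information about $s$.

The second step is to lower the weights $w_i$ on the exposed blocks. This changes the distribution, and the users may respond by exposing other blocks. However, because $m$ is finite, their response is continuous in $w$. The exposure is also convex in suitable logarithmic coordinates. Kakutani's theorem then gives weights that are optimal against the very response they induce.

Finally, a second-moment calculation shows that, at this fixed point, the label of a fresh example is nearly independent of its features, even given the transcript. Hence no hypothesis predicts it.

## 2 Preliminaries

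Let $X$ be a finite set, let $Y=\{\pm1\}$, and let $C\subseteq Y^X$. We assume that $|C|\ge2$ and that $C$ contains a non-constant concept. For a distribution $\mathcal D$ on $X\times Y$, let $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. The empirical error on a sample $T$ is $\mathrm{err}_T(h)$. We call $\mathcal D$ *realizable* if some $c\in C$ has error zero.

We write $Q[f]$ for the expectation of $f$ under $Q$. Inequalities between measures hold on every measurable set. The logarithm $\log$ is binary, and $\mathrm{KL}$ is measured in nats.

**Definition 7 (Local Learner).** A *private-coin local learner* consists of randomizers $R_1,\dots,R_n$ and a possibly randomized analyzer. User $j$ holds $T_j\in(X\times Y)^m$ and sends $z_j\sim R_j(T_j)$, using independent coins. The analyzer maps the *transcript* $z=(z_1,\dots,z_n)$ to a hypothesis $h\in Y^X$.

- The learner is *$(\varepsilon,\delta)$-DP* if $R_j(T)(E)\le e^\varepsilon R_j(T')(E)+\delta$ for all $j,T,T'$ and all events $E$. It is *$\varepsilon$-DP* if this holds with $\delta=0$.
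- It is *$(\alpha,\beta)$-accurate* if, for every realizable $\mathcal D$ and independent $T_j\sim\mathcal D^m$, we have $\Pr[\mathrm{err}_{\mathcal D}(h)\le\alpha]\ge1-\beta$.
- It is *proper* if $h\in C$ always.

In a learner with $b$ *public bits*, all parties also see a uniform string in $\{0,1\}^b$, and privacy holds for each value of that string.

Private-coin learners can use randomness shared between a single user and the analyzer, since the user can append it to the message. A protocol with a hard-wired seed is also a private-coin protocol.

### 2.1 Dual VC Dimension and Representation Dimension

Formally, $\mathrm{VC}^*(C)$ is the largest $N$ for which there are $c_1,\dots,c_N\in C$ such that $x\mapsto(c_1(x),\dots,c_N(x))$ maps $X$ onto $Y^N$. A set of concepts is *$k$-wise independent* under a distribution $\mu$ on $X$ if any $k$ of them are independent uniform signs when $x\sim\mu$. A class with $\mathrm{VC}^*(C)=N$ contains $N$ concepts that are fully independent under some $\mu$.

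A random set $H\subseteq Y^X$ is an *$\eta$-representation* of $C$ if, for every realizable $\mathcal D$, it contains a hypothesis of error at most $\eta$ with probability at least $1-\eta$. The dimension $\mathrm{PRDim}(C)$ is the least $d$ for which there is a $1/4$-representation with $|H|\le2^d$ always.

The next two results are used only for the upper bounds.

**Lemma 8 ([BNS19]).** *For every $\eta>0$, a class with $\mathrm{PRDim}(C)\le d$ has an $\eta$-representation with $|H|\le2^{O_\eta(d+1)}$ always.*

**Lemma 9 ([GKM21, Appendix A.1]).** *For all $\alpha,\rho\in(0,1)$, there are $m=O_\rho(\log^3|C|/\alpha^2)$, a distribution on seeds $r$, and a map $\mathsf A(T;r)$ on samples of size $m$ with the following properties. For each $r$, the outputs lie in a set $H_r$ of at most $|C|$ hypotheses. For every realizable $\mathcal D$, there are hypotheses $h_r$ such that*

$$\Pr_r[\mathrm{err}_{\mathcal D}(h_r)>\alpha]\le\rho,\qquad \Pr_{r,\,T\sim\mathcal D^m}[\mathsf A(T;r)\ne h_r]\le2\rho.$$

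### 2.2 Tools from DP

*Randomized response* $\mathrm{RR}_\varepsilon(v)$ returns the sign $v$ with probability $e^\varepsilon/(1+e^\varepsilon)$ and returns $-v$ otherwise. It is $\varepsilon$-DP and has mean $v\tanh(\varepsilon/2)$.

The following reduction is standard (cf. [FMT21]). We include a proof to show that it needs no public randomness.

**Lemma 10.** *Let $R$ be an $(\varepsilon,\delta)$-DP randomizer, and let $U=R(T_0)$ for a fixed input $T_0$. For every $T$, there is a distribution $R'(T)$ with $e^{-\varepsilon}U\le R'(T)\le e^\varepsilon U$ and $d_{\mathrm{tv}}(R(T),R'(T))\le\delta$.*

*Proof.* Let $f,u$ be densities of $R(T),U$ with respect to a common measure. Clip $f$ to the interval $[e^{-\varepsilon}u,e^\varepsilon u]$. By privacy, this removes mass $\delta_1\le\delta$ and adds mass $\delta_2\le\delta$. If the total mass now exceeds one, interpolate linearly toward $e^{-\varepsilon}u$ until it equals one. If it is below one, interpolate toward $e^\varepsilon u$. The total change in $L^1$ is at most $\delta_1+\delta_2+|\delta_1-\delta_2|\le2\delta$. ∎

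### 2.3 Analytic Tools

We use the Donsker–Varadhan formula: for bounded measurable $\phi$,

$$\ln Q[e^\phi]=\sup_P\big(P[\phi]-\mathrm{KL}(P\|Q)\big).\tag{1}$$

In particular, a uniformly bounded random function $\phi$ satisfies

$$\mathbb E\ln Q[e^\phi]\ge\ln Q[e^{\mathbb E\phi}].\tag{2}$$

We also use Kakutani's theorem [Kak41]. A set-valued map from a nonempty compact convex subset of Euclidean space to itself has a fixed point if its graph is closed and its values are nonempty and convex.

## 3 Sketches of Private-Coin Transcripts

Fix $\varepsilon\in(0,1]$, $\theta\in(0,1/2]$, and a product distribution $U=U_1\otimes\dots\otimes U_n$ on transcripts. Call a distribution $Q$ *bounded* if it is a product $Q_1\otimes\dots\otimes Q_n$ with $e^{-\varepsilon}U_j\le Q_j\le e^\varepsilon U_j$ for every $j$. Put

$$B:=10^5\,n\varepsilon^2\theta^{-3}e^{2\varepsilon/\theta}.\tag{3}$$

The next theorem is where the product structure, and hence the absence of public coins, is used.

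**Theorem 11.** *There is a map $\sigma\mapsto\hat Q_\sigma$ from sketches to distributions on transcripts, depending only on $U,\varepsilon,\theta$, and there is a distribution $P_Q$ on sketches for every bounded $Q$, such that:*

- *(Low Information) $\mathrm{KL}(P_Q\|P_U)\le B$.*
- *(Mass Preservation) For every measurable $F$ with values in $[0,1]$ and $Q[F]>0$,*
$$\mathbb E_{\sigma\sim P_Q}\ln\hat Q_\sigma[F]\ge(1+2\theta)\ln Q[F].$$

*Proof.* Set

$$\bar\varepsilon=\max\{\varepsilon,\theta\},\quad\lambda=1-e^{-\bar\varepsilon},\quad\xi=e^{-2\bar\varepsilon},\quad k=\lceil\xi^{-3-1/\theta}/\theta\rceil,\quad p=1-\theta.$$

Since $Q_j\ge(1-\lambda)U_j$, we can write $Q_j=(1-\lambda)U_j+\lambda Q_j'$ for a distribution $Q'_j$.

> **Algorithm 1. Sketch of a bounded distribution $Q$.**
> 1. For each $j\in[n]$, independently draw $\sigma_{j,1},\dots,\sigma_{j,k}\sim Q'_j$. The sketch is $\sigma=(\sigma_{j,l})$.
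> 2. Let $\hat Q_j$ be the mixture of $U_j$, with weight $1-\lambda$, and the empirical distribution of $\sigma_{j,1},\dots,\sigma_{j,k}$, with weight $\lambda$.
> 3. Let $\hat Q_\sigma=\hat Q_1\otimes\dots\otimes\hat Q_n$.

We will use the following three properties:

$$\mathbb E\hat Q_j=Q_j,\qquad\hat Q_j\ge(1-\lambda)U_j\ge\xi Q_j,\qquad\lambda Q_j'\le Q_j.\tag{4}$$

**(Information Analysis)** We have $Q'_j-U_j=(Q_j-U_j)/\lambda$ and $\lambda\ge\bar\varepsilon/2\ge\theta/2$. Hence

$$\mathrm{KL}(Q_j'\|U_j)\le\chi^2(Q'_j\|U_j)\le(e^\varepsilon-1)^2/\lambda^2\le16\varepsilon^2/\theta^2.$$

Since $\bar\varepsilon\le1$ and $\bar\varepsilon/\theta\le1+\varepsilon/\theta$, we also have $k\le2e^8e^{2\varepsilon/\theta}/\theta$. Under $P_U$, each $\sigma_{j,l}$ has law $U_j$. Summing over the $nk$ independent draws gives $\mathrm{KL}(P_Q\|P_U)\le B$, because $32e^8<10^5$.

**(Mass Preservation Analysis)** Call a measurable function *positive* if it lies between two positive constants. We first treat one user.

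**Lemma 12.** *Every positive $f$ satisfies $\mathbb E\ln\hat Q_j[f]\ge\frac1p\ln Q_j[f^p]$.*

*Proof of Lemma 12.* We drop the index $j$. Let $\tau=\xi^{-1/\theta}>1$, and split $f=f_1+f_2$ with $f_1=\min\{f,\tau\}$. Multiplying $f$ by a constant shifts both sides of the claim equally. As that constant ranges over $(0,\infty)$, the quantity $Q[f_1+\xi f_2]$ varies continuously from $0$ to $\infty$. We may therefore assume that

$$Q[f_1+\xi f_2]=1.$$

Let $V=Q[(f_1-1)^2]$ and $A=\hat Q[f_1]+\xi Q[f_2]$. By (4),

$$\hat Q[f]\ge A\ge\xi,\qquad\mathbb EA=1,\qquad\mathrm{Var}(A)\le\frac{\lambda^2}{k}Q'[(f_1-1)^2]\le\frac Vk.$$

Taylor's theorem gives $\ln t\ge(t-1)-(t-1)^2/(2\xi^2)$ for $t\ge\xi$. Hence

$$\mathbb E\ln\hat Q[f]\ge-\frac{V}{2\xi^2k}\ge-\frac\theta2\xi^{1+1/\theta}V.\tag{5}$$

For the other side, the second derivative of $t^p$ is at most $-p\theta\tau^{-1-\theta}=-p\theta\xi^{1+1/\theta}$ on $(0,\tau]$. Its first derivative is at most $p\tau^{-\theta}=p\xi$ on $[\tau,\infty)$. Thus, pointwise,

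$$f^p\le f_1^p+p\xi f_2\le1+p(f_1+\xi f_2-1)-\frac{p\theta}2\xi^{1+1/\theta}(f_1-1)^2.$$

Taking expectations and using $\ln t\le t-1$ gives $\frac1p\ln Q[f^p]\le-\frac\theta2\xi^{1+1/\theta}V$. Together with (5), this proves the lemma. ∎

We extend Lemma 12 to $n$ users by induction. Let $f$ be a positive function of the transcript. Let $Q_{<n}$ and $\hat Q_{<n}$ be the products over the first $n-1$ users, and put $g(z_n)=\hat Q_{<n}[f(\cdot,z_n)]$. The random function $g$ is independent of $\hat Q_n$. Applying Lemma 12, then (2), and then the induction hypothesis for each $z_n$, we obtain

$$\mathbb E\ln\hat Q_\sigma[f]=\mathbb E\ln\hat Q_n[g]\ge\frac1p\mathbb E\ln Q_n[g^p]\ge\frac1p\ln Q_n\big[e^{p\,\mathbb E\ln g}\big]\ge\frac1p\ln Q[f^p].$$

Take $f=F+\eta$ and let $\eta\downarrow0$, using monotone convergence. The theorem follows because $F^p\ge F$, $\ln Q[F]\le0$, and $1/p\le1+2\theta$. ∎

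## 4 Lower Bounds

In this section we prove the following statement, which implies all our lower bounds.

**Theorem 13.** *There are absolute constants $C_0,K_0$ such that the following holds. Let $\varepsilon\in(0,1]$, $\theta\in(0,1/2]$, and let $K\ge K_0$ be an integer. Consider a private-coin $(\varepsilon,\delta)$-DP $(1/4,1/4)$-accurate local learner for $C$ with $n$ users, any number of samples per user, and $\delta\le1/(100n)$. Suppose that either*

*(a) $C$ contains at least $C_0K^{2+2\theta}$ concepts that are $2K$-wise independent under some distribution $\mu$, or*

*(b) $C=\mathrm{DICT}_N$ with $N\ge C_0K^{1+2\theta}$, and the learner is proper.*

*Then*

$$n=\Omega\left(\frac{\theta^3e^{-2\varepsilon/\theta}}{\varepsilon^2}\cdot\frac K{\log K}\right).$$

We first derive its consequences.

*Proof of Theorem 1.* Apply case (a) with $\theta=\max\{2\sqrt{\varepsilon/\ln N},\,1/\ln N\}$ and

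$$K=\lfloor(N/C_0)^{1/(2+2\theta)}\rfloor=\Omega(N^{1/2-\theta/2}).$$

Then $N^{\theta/2}e^{2\varepsilon/\theta}=O(e^{2\sqrt{\varepsilon\ln N}})$ and $\theta^3/\log K=\Omega(\ln^{-4}N)$. ∎

*Proof of Theorem 5.* For (i), take a large $K$ and choose $r$ with $C_0K^3\le2^r<2C_0K^3$. Let $X$ be the set of polynomials over $\mathbb F_{2^r}$ of degree less than $2K$. Let $C$ consist of the concepts $c_t(x)=(-1)^{\mathrm{Tr}(x(t))}$ for $t\in\mathbb F_{2^r}$, where $\mathrm{Tr}$ is the trace to $\mathbb F_2$.

These concepts are $2K$-wise independent under the uniform distribution. Hence $N=\mathrm{VC}^*(C)$ satisfies $2K\le N\le\log|X|=O(K\log K)$, and $|C|=O(N^3)$. Case (a) with $\theta=1/2$ gives $n=\Omega(K/(\varepsilon^2\log K))=\Omega(N/(\varepsilon^2\log^2N))$.

For (ii), apply case (b) with $\theta=\max\{\sqrt{\varepsilon/\ln N},\,1/\ln N\}$ and $K=\lfloor(N/C_0)^{1/(1+2\theta)}\rfloor=\Omega(N^{1-2\theta})$. ∎

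For the proof of Theorem 13, fix the parameters

$$\gamma=10^{-3},\qquad\rho=\frac{\gamma}{8K},\qquad L=2e\rho^{-2\theta}=O(K^{2\theta}),\qquad\Lambda=\log\frac{2K}\gamma.$$

There are $K$ blocks, each of a size $M$ to be chosen in Section 4.3. A vector $s\in[M]^K$ selects one position in each block, and $s_I$ denotes its restriction to $I\subseteq[K]$.

### 4.1 From Sketches to Few Exposed Blocks

In the next definition, $F_{I,t}(z)$ represents the confidence with which an observer of $z$ guesses that $s_I=t$.

**Definition 14 (Guessing Rule).** A *guessing rule* is a family of measurable functions $F_{I,t}$ from transcripts to $[0,1]$, indexed by nonempty $I\subseteq[K]$ and $t\in[M]^I$, such that:

- (Monotonicity) $F_{I,t}\le F_{I',t_{I'}}$ whenever $\emptyset\ne I'\subseteq I$.
- (Budget) For every $z$, we have $\sum_{I\ne\emptyset}(L/M)^{|I|}\sum_{t\in[M]^I}F_{I,t}(z)\le\gamma/4$.

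**Lemma 15.** *Let $F$ be a guessing rule, and let $Q_s$ be a bounded distribution for each $s\in[M]^K$. Put $a_I(s)=Q_s[F_{I,s_I}]$. Let $\kappa(s)$ be the least size of a set $J\subseteq[K]$ such that*

$$\sum_{\emptyset\ne I\subseteq[K]\setminus J}2^{|I|}a_I(s)\le\gamma.\tag{6}$$

*Then $\mathbb E_s\,\kappa(s)\le B+1$, where $s$ is uniform.*

*Proof.* For a sketch $\sigma$, put $\hat a_I(s,\sigma)=\hat Q_\sigma[F_{I,s_I}]$. Define

$$W(s,\sigma)=\sum_{r\ge0}\ \sum_{(I_1,\dots,I_r)}\ \prod_{l=1}^r\frac2\gamma L^{|I_l|}\,\hat a_{I_l}(s,\sigma).$$

The inner sum ranges over sequences of pairwise disjoint nonempty subsets of $[K]$. The empty sequence contributes $1$, so $\ln W$ is nonnegative and bounded. We estimate $\mathbb E_s\mathbb E_{\sigma\sim P_{Q_s}}\ln W$ from both sides.

**(Upper Estimate)** Fix $\sigma$ and let $s$ be uniform. The restrictions of $s$ to disjoint sets are independent. The budget condition, integrated against $\hat Q_\sigma$, therefore gives

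$$\mathbb E_sW(s,\sigma)\le\sum_{r\ge0}\Big(\frac2\gamma\sum_{I\ne\emptyset}L^{|I|}\,\mathbb E_s\hat a_I(s,\sigma)\Big)^r\le\sum_{r\ge0}2^{-r}=2.$$

Now apply (1) to $\phi=\ln W$, comparing the joint law in which $\sigma\sim P_{Q_s}$ with the law in which $\sigma\sim P_U$ is independent of $s$. By Theorem 11,

$$\mathbb E_s\mathbb E_{\sigma\sim P_{Q_s}}\ln W(s,\sigma)\le\mathbb E_s\mathrm{KL}(P_{Q_s}\|P_U)+\ln2\le B+1.\tag{7}$$

**(Lower Estimate)** Fix $s$ and omit it from $a_I$ and $\hat a_I$. Call a nonempty set $I$ *large* if $a_I\ge\rho^{|I|}$. The other sets contribute at most $(1+2\rho)^K-1\le\gamma/2$ to the sum in (6). Thus, whenever $|J|<\kappa(s)$,

$$\sum_{I\text{ large},\ I\cap J=\emptyset}2^{|I|}a_I>\gamma/2.\tag{8}$$

Generate a random sequence $\omega=(I_1,\dots,I_r)$, independently of $\sigma$, as follows. Start with $J=\emptyset$. While $|J|<\kappa(s)$, choose a large set $I$ disjoint from $J$ with probability proportional to $2^{|I|}a_I$, append it to the sequence, and replace $J$ by $J\cup I$. By (8), the process is well defined, and every outcome satisfies

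$$\Pr[\omega]\le\prod_l\frac2\gamma2^{|I_l|}a_{I_l},\qquad\sum_l|I_l|\ge\kappa(s).$$

Keep only the terms of $W$ that correspond to possible outcomes. Jensen's inequality gives

$$\ln W\ge\ln\mathbb E_\omega\prod_l\Big(\frac L2\Big)^{|I_l|}\frac{\hat a_{I_l}}{a_{I_l}}\ge\mathbb E_\omega\sum_l\Big(|I_l|\ln\frac L2+\ln\frac{\hat a_{I_l}}{a_{I_l}}\Big).$$

For each large $I$, Theorem 11 yields

$$\mathbb E_{\sigma\sim P_{Q_s}}\ln(\hat a_I/a_I)\ge2\theta\ln a_I\ge2\theta|I|\ln\rho.$$

Since $\ln(L/2)=1-2\theta\ln\rho$, it follows that

$$\mathbb E_{\sigma\sim P_{Q_s}}\ln W(s,\sigma)\ge\mathbb E_\omega\sum_l|I_l|\ge\kappa(s).$$

Averaging over $s$ and comparing with (7) completes the proof. ∎

### 4.2 From Few Exposed Blocks to Hard Distributions

Let $(c_{i,t})_{i\in[K],t\in[M]}$ be concepts of $C$ that are $2K$-wise independent under $\mu$. Let $\mathcal D_0$ be the product of $\mu$ and the uniform distribution on $Y$. The functions

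$$\chi_{I,t}(x,y)=\prod_{i\in I}y\,c_{i,t_i}(x)\qquad(I\subseteq[K],\ t\in[M]^I)$$

are orthonormal in $L^2(\mathcal D_0)$. Indeed, the product of two distinct ones is a power of $y$ times a product of between $1$ and $2K$ distinct concepts.

Let $\Delta=\{u\in\mathbb R_{\ge0}^K:\sum_iu_i\le K\}$. For $u\in\Delta$, define

$$w_i(u)=\min\{1,2^{1-u_i}\},\qquad w_I(u)=\prod_{i\in I}w_i(u).$$

Let $\mathcal D_{s,u}$ be the distribution whose density with respect to $\mathcal D_0$ is

$$\psi_{s,u}(x,y)=\prod_{i=1}^K\big(1+w_i(u)\,y\,c_{i,s_i}(x)\big)=1+\sum_{I\ne\emptyset}w_I(u)\,\chi_{I,s_I}(x,y).\tag{9}$$

This function is nonnegative and has mean one. Moreover, **every $\mathcal D_{s,u}$ is realizable**. Some $i$ has $u_i\le1$ and hence $w_i(u)=1$, so the density vanishes wherever $c_{i,s_i}(x)\ne y$.

Now fix randomizers with $e^{-\varepsilon}U_j\le R_j(T)\le e^\varepsilon U_j$ for all $j$ and $T$. Let $Q_{s,u}$ be the law of the transcript when the samples are drawn from $\mathcal D_{s,u}$. Because the coins are private, $Q_{s,u}$ is a product distribution, and it is bounded. Its density with respect to $U$ is

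$$q_{s,u}(z)=\prod_{j=1}^n\ \sum_{T\in(X\times Y)^m}\mathcal D_{s,u}^m(T)\,\frac{dR_j(T)}{dU_j}(z_j).$$

Choose versions of the finitely many derivatives that take values in $[e^{-\varepsilon},e^\varepsilon]$ everywhere. Then $q_{s,u}(z)$ is positive and continuous in $u$ for every $z$. This continuity is our only use of the finiteness of $m$.

A *profile* $\mathbf u=(u^s)_{s\in[M]^K}$ assigns a point of $\Delta$ to each $s$.

**Lemma 16.** *Suppose that $F^{\mathbf u}$ is a guessing rule for each profile $\mathbf u$, and that every value $F^{\mathbf u}_{I,t}(z)$ is continuous in $\mathbf u$. Then there are a profile $\mathbf u$ and a set $G\subseteq[M]^K$ with $\Pr_s[s\notin G]\le(B+1)\Lambda/K$ such that*

$$\sum_{I\ne\emptyset}w_I(u^s)\,Q_{s,u^s}\big[F^{\mathbf u}_{I,s_I}\big]\le3\gamma\qquad\text{for all }s\in G.\tag{10}$$

*Proof.* Put $a_I(s;\mathbf u)=Q_{s,u^s}[F^{\mathbf u}_{I,s_I}]$. By dominated convergence, this is continuous in $\mathbf u$. For $v\in\Delta$, let

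$$\Phi_s(v;\mathbf u)=\sum_{I\ne\emptyset}a_I(s;\mathbf u)\prod_{i\in I}2^{1-v_i}.$$

This function is jointly continuous. It is convex in $v$, being a nonnegative combination of exponentials of affine functions. Therefore the map

$$\mathbf u\ \mapsto\ \prod_s\ \operatorname*{arg\,min}_{v\in\Delta}\Phi_s(v;\mathbf u)$$

has a closed graph and nonempty convex values. By Kakutani's theorem, it has a fixed point $\mathbf u$. Thus $u^s$ minimizes $\Phi_s(\cdot\,;\mathbf u)$ for every $s$.

Apply Lemma 15 to the rule $F^{\mathbf u}$ and the distributions $Q_{s,u^s}$, and let $G=\{s:\kappa(s)\le K/\Lambda\}$. Markov's inequality gives the stated bound on $\Pr_s[s\notin G]$.

Fix $s\in G$ and a set $J$ of size at most $K/\Lambda$ that satisfies (6). The vector $v=\Lambda\mathbf 1_J$ lies in $\Delta$. The factor $2^{1-v_i}$ equals $\gamma/K$ on $J$ and equals $2$ elsewhere. With the convention $a_\emptyset=1$, monotonicity gives $a_I\le a_{I\setminus J}$. Hence

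$$1+\Phi_s(v;\mathbf u)\le\Big(1+\frac\gamma K\Big)^{|J|}\sum_{I\subseteq[K]\setminus J}2^{|I|}a_I(s;\mathbf u)\le e^\gamma(1+\gamma)\le1+3\gamma.$$

The left side of (10) is at most $\Phi_s(u^s;\mathbf u)$. By the fixed-point property, this is at most $\Phi_s(v;\mathbf u)\le3\gamma$. ∎

### 4.3 From Hard Distributions to a Bound on the Number of Users

*Proof of Theorem 13.* Define the *correlation* of $h$ as $\mathbb E_{\mathcal D}[y\,h(x)]=1-2\,\mathrm{err}_{\mathcal D}(h)$. On every realizable distribution, the learner's expected correlation is at least $\frac34\cdot\frac12-\frac14=\frac18$.

Replace each randomizer by the one from Lemma 10. This changes the law of the transcript by at most $n\delta\le0.01$ in total variation. The new randomizers are as required in Section 4.2, and on every realizable distribution

$$\mathbb E[\text{correlation}]\ge0.125-0.02=0.105.\tag{11}$$

In each case we will find a profile such that, for uniform $s$ and data drawn from $\mathcal D_{s,u^s}$,

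$$\mathbb E[\text{correlation}]\le\frac{(B+1)\Lambda}K+\sqrt{3\gamma}.\tag{12}$$

Since $\sqrt{3\gamma}<0.055$, inequalities (11) and (12) imply $B+1\ge K/(20\Lambda)$. For $K\ge K_0$, this gives $B=\Omega(K/\log K)$, and the theorem follows from (3).

**(Arbitrary Learners)** In case (a), let $M=\lceil8KL/\gamma\rceil$. Then $KM=O(K^{2+2\theta})$, so the concepts $c_{i,t}$ exist if $C_0$ is large enough. For a profile $\mathbf u$, define the posterior of $s$ and its marginals by

$$\pi(s\mid z)=\frac{q_{s,u^s}(z)}{\sum_{s'}q_{s',u^{s'}}(z)},\qquad F^{\mathbf u}_{I,t}(z)=\sum_{s:\,s_I=t}\pi(s\mid z).$$

The marginals are monotone and continuous in $\mathbf u$. They meet the budget condition because $\sum_tF^{\mathbf u}_{I,t}(z)=1$ and

$$\sum_{I\ne\emptyset}(L/M)^{|I|}=(1+L/M)^K-1\le e^{\gamma/8}-1\le\gamma/4.$$

Take $\mathbf u$ and $G$ from Lemma 16, and define

$$\Psi_z=\sum_{s\in G}\pi(s\mid z)\,(\psi_{s,u^s}-1)\in L^2(\mathcal D_0).$$

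Given $z$, the output $h$ is independent of $s$. Also, $\mathbb E_{\mathcal D_0}[y\,h(x)]=0$ for every $h$. By the Cauchy–Schwarz inequality,

$$\mathbb E\big[\mathbf 1[s\in G]\cdot\text{correlation}\ \big|\ z,h\big]=\mathbb E_{\mathcal D_0}\big[y\,h(x)\Psi_z(x,y)\big]\le\|\Psi_z\|_2.$$

By (9), orthonormality, and $0\le w_I\le1$,

$$
\begin{aligned}
\|\Psi_z\|_2^2&=\sum_{s,s'\in G}\pi(s\mid z)\pi(s'\mid z)\sum_{I\ne\emptyset}w_I(u^s)\,w_I(u^{s'})\,\mathbf 1[s_I=s'_I]\\
&\le\sum_{s\in G}\pi(s\mid z)\sum_{I\ne\emptyset}w_I(u^s)\,F^{\mathbf u}_{I,s_I}(z).
\end{aligned}
$$

Averaging over $z$, and using Bayes' rule and (10), we get

$$\mathbb E_z\|\Psi_z\|_2^2\le\mathbb E_s\Big[\mathbf 1[s\in G]\sum_{I\ne\emptyset}w_I(u^s)\,Q_{s,u^s}\big[F^{\mathbf u}_{I,s_I}\big]\Big]\le3\gamma.$$

The event $s\in G$ therefore contributes at most $\sqrt{3\gamma}$ to the expected correlation. Its complement contributes at most its probability. This proves (12).

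**(Proper Learners)** In case (b), let $M=\lceil4L/\gamma\rceil$, so that $KM=O(K^{1+2\theta})$. Let $\mu$ be uniform, and let the $c_{i,t}$ be any $KM$ distinct dictators. Define $F_{\{i\},t}(z)$ to be the probability that the analyzer outputs $c_{i,t}$ on transcript $z$, and set $F_{I,t}=0$ for $|I|\ge2$. This family is monotone and does not depend on the profile. Its budget sum is at most $L/M\le\gamma/4$.

Take $\mathbf u$ and $G$ from Lemma 16. Under $\mathcal D_{s,u^s}$, the dictator $c_{i,s_i}$ has correlation $w_i(u^s)$, and every dictator not of this form has correlation zero. For $s\in G$, the expected correlation thus equals the left side of (10), which is at most $3\gamma\le\sqrt{3\gamma}$. Again (12) follows. ∎

## 5 Conclusions and Future Directions

Public randomness saves exponentially many users in user-level local learning, and additional samples cannot replace it. Without it, the worst-case cost for a class of size $N$ is $N^{1/2\pm o(1)}/\varepsilon^2$. For individual classes, the cost is governed by the dual VC dimension. Several questions remain.

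- Our characterization allows factors of $\log|C|$. Is there a private-coin learner with $\mathrm{poly}(\mathrm{PRDim}(C),\mathrm{VC}^*(C))/\varepsilon^2$ users for every class, or do very large classes present a second obstacle?
- For dictators, Theorems 1 and 2 match up to polylogarithmic factors when $\varepsilon=O(1/\log N)$. For constant $\varepsilon$, can a factor $e^{\Omega(\sqrt{\log N})}$ actually be saved?
- Learning dictators with polylogarithmically many users takes between $(1/2-o(1))\log N$ and $\lceil\log N\rceil$ public bits. What is the right constant?

## References

[ACF+21] J. Acharya, C. Canonne, C. Freitag, Z. Sun, H. Tyagi. Inference under information constraints III: Local privacy constraints. arXiv:2101.07981.

[BBGN19] B. Balle, J. Bell, A. Gascón, K. Nissim. The privacy blanket of the shuffle model. CRYPTO 2019.

[BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar, J. Sorrell. Stability is stable: Connections between replicability, privacy, and adaptive generalization. STOC 2023.

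[BNS19] A. Beimel, K. Nissim, U. Stemmer. Characterizing the sample complexity of pure private learners. JMLR, 2019.

[Bor82] C. Borell. Positivity improving operators and hypercontractivity. Math. Z., 1982.

[CCMY24] Z. Chase, B. Chornomaz, S. Moran, A. Yehudayoff. Local Borsuk–Ulam, stability, and replicability. STOC 2024.

[CGMS17] C. Canonne, V. Guruswami, R. Meka, M. Sudan. Communication with imperfectly shared randomness. IEEE Trans. Inf. Theory, 2017.

[CGS26] C. Canonne, A. Gentle, V. Singhal. Uniformity testing under user-level local privacy. ITCS 2026.

[CMY23] Z. Chase, S. Moran, A. Yehudayoff. Stability and replicability in learning. FOCS 2023.

[DJW13] J. Duchi, M. Jordan, M. Wainwright. Local privacy and statistical minimax rates. FOCS 2013.

[DMNS06] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[DPVV23] P. Dixon, A. Pavan, J. Vander Woude, N. V. Vinodchandran. List and certificate complexities in replicable learning. NeurIPS 2023.

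[FMT21] V. Feldman, A. McMillan, K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. FOCS 2021.

[GKK+23] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, C. Zhang. User-level differential privacy with few examples per user. NeurIPS 2023.

[GKM21] B. Ghazi, R. Kumar, P. Manurangsi. User-level private learning via correlated sampling. NeurIPS 2021; arXiv:2110.11208.

[ILPS22] R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. STOC 2022.

[JR04] S. Janson, A. Ruciński. The deletion method for upper tail estimates. Combinatorica, 2004.

[Kak41] S. Kakutani. A generalization of Brouwer's fixed point theorem. Duke Math. J., 1941.

[KBY24] A. Kent, T. Berrett, Y. Yu. Rate optimality and phase transition for user-level local differential privacy. arXiv:2405.11923.

[KLN+11] S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? SIAM J. Comput., 2011.

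[MOS13] E. Mossel, K. Oleszkiewicz, A. Sen. On reverse hypercontractivity. GAFA, 2013.

[New91] I. Newman. Private vs. common random bits in communication complexity. Inf. Process. Lett., 1991.

[Ull18] J. Ullman. Tight lower bounds for locally differentially private selection. arXiv:1802.02638.

## A Private-Coin Learners

In each protocol below, a message consists of data-independent randomness and one bit passed through $\mathrm{RR}_\varepsilon$. Each protocol is therefore $\varepsilon$-DP, and it remains to prove accuracy.

### A.1 From Version Spaces to a Learner with $\tilde O(\sqrt N/\varepsilon^2)$ Users

Each user encodes the set of consistent concepts as a unit vector. If these sets are typically small, a good concept stands out in the mean vector. If they are typically large, their weighted vote survives the noise.

*Proof of Theorem 2.* Let $\tau=N^{-1/4}$, $m=\lceil(16/\alpha)\ln(16N/\alpha)\rceil$, and $\nu=\sqrt{2/\pi}\,\tanh(\varepsilon/2)$.

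> **Algorithm 2. Private-coin learner for a class of size $N$.**
> 1. User $j$ finds the set $V_j$ of concepts consistent with $T_j$, taking $V_j=C$ if there are none. Let $v_j=\mathbf 1_{V_j}/\sqrt{|V_j|}\in\mathbb R^C$.
> 2. User $j$ draws a standard Gaussian vector $g_j\in\mathbb R^C$ and sends $g_j$ and $b_j=\mathrm{RR}_\varepsilon(\mathrm{sign}\langle g_j,v_j\rangle)$.
> 3. The analyzer computes $\hat\phi=\frac1{n\nu}\sum_jb_jg_j$.
> 4. If $\max_c\hat\phi(c)\ge2\tau$, it outputs a maximizer. Otherwise, it outputs the vote $x\mapsto\mathrm{sign}\sum_c\hat\phi(c)\,c(x)$.

Let $\phi=\mathbb Ev_j$. Rotation invariance gives $\mathbb E[b_jg_j\mid v_j]=\nu v_j$, so $\mathbb E\hat\phi=\phi$. For a fixed nonzero vector $a$, the variable $b_j\langle g_j,a\rangle$ has the same absolute value as a centered Gaussian of variance $\|a\|_2^2$. It is therefore subgaussian with parameter $O(\|a\|_2)$. For a suitable $n=O(\sqrt N\log(N/(\alpha\beta))/\varepsilon^2)$, this yields

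$$\Pr\Big[|\langle\hat\phi-\phi,a\rangle|\ge\frac\tau6\|a\|_2\Big]\le2e^{-\Omega(n\varepsilon^2\tau^2)}\le\frac{\alpha\beta}{4N}.\tag{13}$$

In particular, the event $\mathscr E$ that $\|\hat\phi-\phi\|_\infty\le\tau$ has probability at least $1-\beta/2$.

**(Accuracy of the Maximizer)** Every concept $c$ with $\mathrm{err}_{\mathcal D}(c)>\alpha/16$ satisfies

$$\phi(c)\le\Pr[c\in V_j]\le e^{-\alpha m/16}\le\frac\alpha{16N}<\tau.\tag{14}$$

On $\mathscr E$, a maximizer that is output has $\phi(c)\ge\tau$, so its error is at most $\alpha/16$. Let $c^*$ be a concept of error zero. If $\phi(c^*)\ge3\tau$, then on $\mathscr E$ a maximizer is output and we are done.

**(Accuracy of the Vote)** Suppose that $\phi(c^*)<3\tau$. It suffices to show that the vote has error at most $\alpha$ with probability at least $1-\beta/2$. Let $A=\|\phi\|_1=\mathbb E\sqrt{|V_j|}\ge1$. Since $c^*\in V_j$ almost surely, Jensen's inequality gives

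$$A\ge\frac1{\mathbb E\,|V_j|^{-1/2}}=\frac1{\phi(c^*)}>\frac1{3\tau}.$$

By (14), $\sum_c\phi(c)\,\mathrm{err}_{\mathcal D}(c)\le A\alpha/16+\alpha/16\le A\alpha/8$. By Markov's inequality, all examples outside a set of $\mathcal D$-mass at most $\alpha/2$ satisfy $\sum_c\phi(c)\mathbf 1[c(x)\ne y]\le A/4$. For these examples,

$$y\sum_c\phi(c)\,c(x)\ge\frac A2>\frac1{6\tau}=\frac\tau6\sqrt N.$$

Apply (13) with $a=(c(x))_{c\in C}$. The vote misclassifies each such example with probability at most $\alpha\beta/4$. By Markov's inequality again, with probability at least $1-\beta/2$, the misclassified ones have total mass at most $\alpha/2$. ∎

### A.2 From Dual VC Dimension to Few Seeds

*Proof of Theorem 3.* Identify points of $X$ on which every concept takes the same value. Users can map their samples to the quotient, and the output can be pulled back without changing its error. By the Sauer–Shelah lemma for the dual class, we may then assume that $|X|\le(|C|+1)^{\mathrm{VC}^*(C)}$.

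Let $\rho=\beta/140$, and take $\mathsf A$ from Lemma 9 with accuracy $\alpha/2$. By letting $\mathsf A$ ignore extra samples, we may assume that $m\ge8\ln(1/\rho)/\alpha^2$. Say that a seed $r$ *fails* on a pair $(T,T')$ of samples of size $m$ if

$$\mathsf A(T;r)\ne\mathsf A(T';r)\qquad\text{or}\qquad\mathrm{err}_{T'}(\mathsf A(T;r))>3\alpha/4.$$

For realizable $\mathcal D$, a random seed fails on independent $T,T'\sim\mathcal D^m$ with probability at most $6\rho$. Indeed, one of the two outputs differs from $h_r$ with probability at most $4\rho$. The error of $h_r$ exceeds $\alpha/2$ with probability at most $\rho$. Its empirical error exceeds its true error by $\alpha/4$ with probability at most $\rho$, by Hoeffding's inequality.

There are $(2|X|)^{2m}$ pairs. Let $k_0=\lceil(m\ln(2|X|)+1)/\rho^2\rceil$ and $k=2^b\lceil k_0/2^b\rceil$. By Hoeffding's inequality and a union bound, there is a list of $k$ seeds such that, on every pair, the fraction of failing seeds exceeds the failure probability of a random seed by at most $\rho$. Fix this list, which does not depend on $\mathcal D$.

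Call a listed seed *good* for $\mathcal D$ if it fails with probability at most $0.1$ over $T,T'$. The average failure probability over the list is at most $7\rho$. Hence all but a $70\rho=\beta/2$ fraction of the listed seeds are good.

For a good seed, two independent runs agree with probability at least $0.9$, so some hypothesis $h$ is output with probability at least $0.9$. Moreover, $\mathrm{err}_{\mathcal D}(h)\le\alpha$. Otherwise, by Hoeffding's inequality, the seed would fail with probability at least $0.9(1-\rho)>0.1$.

> **Algorithm 3. Learner with $b$ public bits.**
> 1. Split the list into $2^b$ equal parts. The public bits select one part, and $n_0$ users are assigned to each seed in it.
> 2. A user $j$ assigned to $r$ draws a uniform function $g_j:H_r\to\{\pm1\}$ and sends $g_j$ and $b_j=\mathrm{RR}_\varepsilon(g_j(\mathsf A(T_j;r)))$.
> 3. The analyzer picks a uniform seed $r$ from the selected part. It outputs the $h'\in H_r$ that maximizes the average of $b_jg_j(h')/\tanh(\varepsilon/2)$ over the users assigned to $r$.

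The seed in step 3 is uniform over the whole list, so it is good with probability at least $1-\beta/2$. Given $r$, the score of $h'$ has mean $\Pr_T[\mathsf A(T;r)=h']$. For a suitable $n_0=O(\log(|C|/\beta)/\varepsilon^2)$, all scores are within $0.3$ of their means with probability at least $1-\beta/2$. If both events hold, the analyzer outputs the accurate hypothesis $h$.

The number of users is $n_0\lceil k_0/2^b\rceil$, and $k_0=O_\beta(\mathrm{VC}^*(C)\log^4|C|/\alpha^2)$. ∎

### A.3 From Probabilistic Representations to Private-Coin Learners

*Proof of Theorem 6.* The lower bound is Theorem 1 for $\mathrm{DICT}_N$ with $N=\lfloor2^d\rfloor$.

For the upper bound, let $\eta=\alpha\beta/16$. Take the $\eta$-representation from Lemma 8, whose sets have size at most $N'=2^{O_\eta(d)}$. Each user $j$ draws their own set $H_j$ from it and finds an empirical error minimizer $h_j\in H_j$ on $m=O(\log(2N')/\eta^2)$ samples. With this many samples, the largest deviation between empirical and true error on $H_j$ is at most $\eta$ in expectation. The best error in $H_j$ is at most $2\eta$ in expectation. Hence $\mathbb E\,\mathrm{err}_{\mathcal D}(h_j)\le4\eta$.

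The user draws a uniform function $g_j:H_j\to\{\pm1\}$ and sends $H_j$, $g_j$, and $b_j=\mathrm{RR}_\varepsilon(g_j(h_j))$. The analyzer outputs the sign of

$$\hat f(x)=\frac1{n\tanh(\varepsilon/2)}\sum_{j=1}^nb_j\sum_{h\in H_j}g_j(h)\,h(x).$$

For each $x$, the mean of $\hat f(x)$ is $\mathbb Eh_j(x)\in[-1,1]$, and its variance is at most $N'/(n\tanh^2(\varepsilon/2))$. The expected error of the output is therefore at most

$$\mathbb E\,|y-\hat f(x)|\le2\,\mathbb E\,\mathrm{err}_{\mathcal D}(h_j)+\frac{\sqrt{N'/n}}{\tanh(\varepsilon/2)}\le\alpha\beta$$

for a suitable $n=O(N'/(\alpha\beta\varepsilon)^2)$. By Markov's inequality, the learner is $(\alpha,\beta)$-accurate. ∎
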